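# On the Price of Accuracy for the Least Trimmed Squares Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** The least trimmed squares (LTS) estimator of $n$ points in $\mathbb R^d$ is the hyperplane whose $h$ smallest squared residuals have the least sum. We study how the time needed to approximate it depends on the accuracy $\varepsilon$, when $d$ is fixed, $h$ is a constant fraction of $n$, and the coordinates are $O(\log n)$-bit integers. Under the Strong Exponential Time Hypothesis (SETH), we show that a $(1+\varepsilon)$-approximation requires time $n^{d-2}/\varepsilon$ for $\varepsilon$ between $n^{-2}$ and $n^{-1}$. If $\varepsilon n\ge1$ further points may be discarded, the lower bound is $\varepsilon^{-(d-1)}$ whenever this is superlinear in $n$.

We also give randomized algorithms. For $\varepsilon$ at least a suitable multiple of $1/n$, the second problem can be solved in time $n+\varepsilon^{-(d-1)}$, where the previous exponent was $2(d+1)$. In the plane, the first problem can be solved in time $n/\sqrt\varepsilon$, and under SETH the exponent $1/2$ cannot be lowered. The planar bound becomes $n+1/\varepsilon$ if the largest squared inlier residual is within a constant factor of the mean. All bounds hold up to an arbitrarily small constant in the exponent.

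**Keywords** Robust estimation · Least trimmed squares estimator · Approximation algorithms · Lower bounds

## 1 Introduction

Let $P$ be a multiset of $n$ points $(x_i,y_i)\in\mathbb R^{d-1}\times\mathbb R$. A nonvertical hyperplane $\beta$ has a slope $b\in\mathbb R^{d-1}$ and an intercept $c$, and its residuals are $r_i(\beta)=y_i-b\cdot x_i-c$. Write $r_{[i]}(\beta)$ for the $i$th smallest absolute residual. For a trimming parameter $h$, let
$$\Delta_\beta(h)=\sum_{i=1}^h r_{[i]}^2(\beta),\qquad \Delta(h)=\min_\beta\Delta_\beta(h).$$
A minimizer is an *LTS estimator*, and its $h$ closest points are its *inliers*. The estimator was introduced by Rousseeuw [18] and is a standard tool of robust regression.

Hössjer [8] computed the LTS line in $O(n^2\log n)$ time. Mount, Netanyahu, Piatko, Silverman and Wu [14] gave exact algorithms that take $O(n^2)$ time in the plane and $O(n^{d+1})$ time in general. They also studied the following relaxations.

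*Residual approximation:* Find $\beta$ with $\Delta_\beta(h)\le(1+\varepsilon)\Delta(h)$.

*Hybrid approximation:* With $h^-=h-\lfloor\varepsilon_qn\rfloor$, find $\beta$ with $\Delta_\beta(h^-)/h^-\le(1+\varepsilon_r)\Delta(h)/h$.

Every $\varepsilon$-residual approximation is a hybrid approximation with $\varepsilon_r=\varepsilon$, and the two notions coincide when $\varepsilon_q<1/n$.

For $h=\Theta(n)$, Mount et al. solve the residual problem in $\widetilde O(n^{d-1}/\varepsilon^d)$ time, where $\widetilde O$ hides powers of $\log n$. They solve the hybrid problem with $\varepsilon_r=\varepsilon_q=\varepsilon$ in $\widetilde O(n+\varepsilon^{-2(d+1)})$ time. Assuming that affine degeneracy testing is hard, they prove an $\Omega(n^{d-1})$ bound for the residual problem. None of their lower bounds grows with $1/\varepsilon$. Later work includes practical branch-and-bound methods [13, 15] and hardness results in unbounded dimension [17]. We know of no published worst-case improvement of these two running times.

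This paper asks how far the powers of $1/\varepsilon$ can be reduced. Table 1 summarizes the answers. Some of them involve the ratio
$$\kappa=h\,r_{[h]}^2(\beta^*)/\Delta(h)$$
of the largest to the mean squared inlier residual of an optimal hyperplane $\beta^*$. We put $\kappa=1$ if $\Delta(h)=0$. For evenly spread residuals, $\kappa$ is about 3.

**Table 1** Results for $h/n$ a constant in $(0,1)$. Logarithmic factors and arbitrarily small constants in exponents are omitted. The lower bounds assume SETH and apply where they are superlinear.

| Problem | Upper bound in [14] | New upper bound | New lower bound |
|---|---|---|---|
| Hybrid, $\varepsilon\ge2/h$ | $n+\varepsilon^{-2(d+1)}$ | $n+\varepsilon^{-(d-1)}$ | $\varepsilon^{-(d-1)}$ |
| Residual, $d=2$ | $n/\varepsilon^2$ | $n/\sqrt\varepsilon$ | $n/\sqrt\varepsilon$ at $\varepsilon=n^{-2}$ |
| Residual, $d=2$, $\kappa=O(1)$ | $n/\varepsilon^2$ | $n+1/\varepsilon$ | $1/\varepsilon$ for $\varepsilon\ge n^{-2}$ |
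| Residual, $d\ge3$, $\kappa=O(1)$ | $n^{d-1}/\varepsilon^d$ | $(n+1/\varepsilon)^{d-1}$ | $n^{d-2}/\varepsilon$ for $n^{-2}\le\varepsilon\le n^{-1}$ |

Section 2 gives the algorithms (Theorems 1 and 2). Their main observation is that moving the slope may change the cost of a set of inliers substantially while hardly changing the *differences* between the costs of neighboring sets. Most candidates can therefore be discarded before the slope is known accurately.

Section 3 proves all the lower bounds with one construction (Theorem 3). Together, the two sections locate a threshold in every dimension. For bounded $\kappa$, the time $n^{d-1}$ essentially suffices down to $\varepsilon=1/n$, and under SETH it suffices for no polynomially smaller $\varepsilon$. At $\varepsilon=n^{-2}$ the lower bound reaches the exponent $d$ that Mount et al. conjectured for exact LTS, although it rests on SETH rather than on affine degeneracy.

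Several ingredients come from earlier work. Anchoring a search at a random inlier is used in [5, 14]. Resampling inside a hierarchy of cuttings follows Matheny and Phillips [10], and halving a set along a short matching follows Phillips [16]. Hard instances on parallel lines go back to Gajentaan and Overmars [7]. Fischer [6] extended them to more lines after the 3SUM hypothesis was refuted [1]. Encoding truth assignments by residues goes back to Stockmeyer and Meyer [19], and Chinese remaindering appears in Chen's geometric lower bounds [3].

Throughout, $d\ge2$ is fixed, the coordinates are $O(\log n)$-bit integers, and $1/\varepsilon$ is polynomially bounded in $n$. The model is the word RAM. The algorithms of [14] do not need the restriction on coordinates. We do not assume general position. We write $a_+=\max(a,0)$.

## 2 Approximation Algorithms

In this section $h\ge\varphi n$ for a constant $\varphi>0$, and $\delta>0$ is an arbitrarily small constant. All algorithms succeed with high probability.

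**Theorem 1** *Let $\varepsilon_r\le1$, $\varepsilon_q<h/n$ and $\varepsilon_m=\min(\varepsilon_q,\varepsilon_rh/n)\ge2/n$. A hybrid approximation can be computed in time $\widetilde O(n+(1/\varepsilon_m)^{d-1+\delta})$.*

**Theorem 2** *For $0<\varepsilon\le1$, an $\varepsilon$-residual approximation can be computed*

(i) *in time $\widetilde O((n+\bar\kappa/\varepsilon)^{d-1+\delta})$, given an upper bound $\bar\kappa$ on $\kappa$;*

(ii) *in time $\widetilde O((n/\sqrt\varepsilon)^{1+\delta})$ if $d=2$, whatever the value of $\kappa$.*

Both theorems use the following lemma, which is proved in Sects. 2.1–2.3.

**Lemma 1** *Let $n^{-O(1)}\le\eta\le h/2$, and fix a hyperplane $\beta^*$ that is optimal for some trimming parameter at least $h$. Without knowing $\beta^*$, we can find in time $\widetilde O(n+(n/\eta)^{d-1+\delta})$ a hyperplane $\beta$ with*
$$\Delta_\beta(h-\lfloor\eta\rfloor)\le\Delta_{\beta^*}(h)+\eta\,r_{[h]}^2(\beta^*).$$

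### 2.1 Windows

For $z\in[0,1]^n$, let $z_{(1)}\le\dots\le z_{(n)}$ be its sorted entries. For $0\le j\le n-h$, *window $j$* consists of the ranks $j+1,\dots,j+h$. With all sums taken over this window, define
$$A_j(z)=\sum z_{(i)},\qquad G_j(z)=\sum z_{(i)}^2-\frac{A_j(z)^2}{h},\qquad H_j(z)=\sum\operatorname{dist}\bigl(z_{(i)},[\tfrac14,\tfrac34]\bigr).$$
Thus $G_j$ is the sum of squared deviations of the window from its mean. The quantity $H_j$ will detect entries that have been truncated to 0 or 1.

**Lemma 2** *Let $z^-\le z\le z^+$ coordinatewise in $[0,1]^n$. Put*
$$M(k)=\sum_{i\le k}\bigl(z^+_{(i)}-z^-_{(i)}\bigr),\qquad V=M(n),\qquad \Pi(j)=M(j)+M(j+h)+\frac{jV}{h}.$$
*For $F\in\{G,H\}$ and $j\le j'$, we have $|F_j(z)-F_j(z^-)|\le4V$ and*
$$\bigl|(F_{j'}-F_j)(z)-(F_{j'}-F_j)(z^-)\bigr|\le4\bigl(\Pi(j')-\Pi(j)\bigr).$$

*Proof* Sorting preserves the inequalities, so $z^-_{(i)}\le z_{(i)}\le z^+_{(i)}$. Let
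$$D=M(j')-M(j)+M(j'+h)-M(j+h).$$
The sum of a function $f$ over window $j'$, minus its sum over window $j$, equals
$$\sum_{i=j+h+1}^{j'+h}f(z_{(i)})-\sum_{i=j+1}^{j'}f(z_{(i)}).$$
If $f$ is $\lambda$-Lipschitz, this changes by at most $\lambda D$ when $z$ is replaced by $z^-$. That gives a change of at most $D$ for $H$ and at most $2D$ for the sum of squares in $G$.

The other term of $G$ contributes the product of $A_{j'}-A_j$ and $(A_{j'}+A_j)/h$. The first factor lies in $[0,j'-j]$ and changes by at most $D$. The second lies in $[0,2]$ and changes by at most $2V/h$. The product therefore changes by at most $2D+2(j'-j)V/h$, which proves the displayed inequality.

Finally, $H_j$ changes by at most $V$, and each term of $G_j$ by at most $2V$. □

Since $h=\Theta(n)$, the nondecreasing function $\Pi$ has a range of length $O(V)$. This bound will limit the number of windows that must be kept.

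### 2.2 A Hierarchy of Cells

Let $e_1,\dots,e_n$ be affine functions on $\mathbb R^{d-1}$, and let $z_i(b)=\min(1,\max(0,e_i(b)))$. A *cell* is a nonempty open convex polyhedron with $O(1)$ facets. For a cell $\sigma$, let $z_i^-(\sigma)$ and $z_i^+(\sigma)$ be the infimum and supremum of $z_i$ on $\sigma$, and put
$$V(\sigma)=\sum_i\bigl(z_i^+(\sigma)-z_i^-(\sigma)\bigr).$$
From now on, $f$ is one of the increasing, 3-Lipschitz functions $u$, $u^2$ and $2u+\operatorname{dist}(u,[\frac14,\frac34])$ on $[0,1]$. Define
$$\Psi_f(z,u)=\sum_i\bigl(f(u)-f(z_i)\bigr)_+.$$

**Lemma 3** *Let $2\le N\le n^{O(1)}$ and $\xi=n/N$. In time $\widetilde O(n+N^{d-1+\delta})$ we can build a tree of cells of constant depth with the following properties.*

(i) *The root is $\mathbb R^{d-1}$. The children of a cell lie in it, and their closures cover it. Every leaf has $V(\sigma)=O(\xi)$.*

(ii) *The sum of $1+V(\operatorname{parent}(\sigma))/\xi$ over all nonroot cells is $\widetilde O(N^{d-1+\delta})$.*

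(iii) *For every cell $\sigma$ of the tree and every $u\in[0,1]$, the values $\Psi_f(z^\pm(\sigma),u)$ can be estimated within $\widetilde O(\xi)$ in time $\widetilde O(1)$.*

*Proof* We may assume that $\xi$ is a power of two. Let $L=\lceil2/\delta\rceil$, and let $r$ be the least power of two with $r^L\ge N$.

*Case $d\ge3$.* Let $\mu$ be the uniform measure of total mass $n$ on pairs $(i,t)\in\{1,\dots,n\}\times[0,1)$. Associate with each pair the set $\{b:e_i(b)\le t\}$. The pair *contains* a cell if this set does. It *crosses* the cell if the set meets the cell without containing it. The pairs crossing $\sigma$ have mass $V(\sigma)$, and
$$\Psi_f(z^+(\sigma),u)=\int_{(i,t)\text{ contains }\sigma,\ t\le u}f'(t)\,d\mu.\tag{1}$$
The same formula holds for $z^-(\sigma)$ if the crossing pairs are included.

A cell $\sigma$ at depth $l$ stores a sample $\mu_\sigma$ of equally weighted pairs that cross it. The sample has total weight at most $n/r^l$ and size $\widetilde O(1+(N/r^l)^2)$. If $l<L$, take a $(1/r)$-cutting for the sample. This is a subdivision into $\widetilde O(r^{d-1})$ open, possibly unbounded simplices, each crossed by at most a $1/r$ fraction of the sample. It is obtained by triangulating the arrangement of $\widetilde O(r)$ random members [12].

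The nonempty intersections of these simplices with $\sigma$ are its children. For each child, retain the pairs of $\mu_\sigma$ that cross it, and resample them to the prescribed size, preserving total weight. The root is treated as the child of a fictitious cell holding $\widetilde O(N^2)$ pairs drawn from $\mu$.

Consider sets of pairs defined by a bounded number of conditions of the forms "contains a given cell", "crosses a given cell" and "$t\le u$". They form a range space of constant VC-dimension. A random sample of size $O(\alpha^{-2}\log n)$ preserves the weight of all such ranges within an $\alpha$ fraction of the total, with high probability [11]. Each sampling step therefore introduces error at most $\xi$.

A pair that crosses a cell also crosses its ancestors. By induction, $\mu_\sigma$ agrees with $\mu$ within $O(\xi)$ on every such range of pairs crossing $\sigma$. In particular, $V(\sigma)\le n/r^l+O(\xi)$, which gives (i) and (ii).

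For (iii), classify the pairs in (1) by the first cell on the path to $\sigma$ that they contain. Each class is estimated from the sample of that cell's parent, using prefix sums in the order of $t$. The crossing pairs are estimated from $\mu_\sigma$. Since $f'$ is bounded and has bounded variation, integration by parts keeps the error at $O(\xi)$.

Building depth $l+1$ takes time $\widetilde O(r^{(l+1)(d-1)}(1+N/r^l)^2)$. As $d-1\ge2$, this is $\widetilde O(r^2N^{d-1})$.

*Case $d=2$.* Draw $O(N\log n)$ pairs from $\mu$, and cut the slope axis at the points $e_i(b)=t$ of those with nonconstant $e_i$. With high probability, every resulting open interval has $V(\sigma)\le\xi$. These intervals are the leaves. Merge $r$ consecutive intervals at a time for $L$ rounds, and attach the remaining $\widetilde O(1)$ intervals to the root. Each $z_i$ is monotone, so the values $V(\sigma)$ on one level sum to at most $n$. This gives (i) and (ii).

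Treat the nondecreasing and the decreasing functions $e_i$ separately. Within each class, the infima are all taken at one end of $\sigma$ and the suprema at the other. It is thus enough to estimate $\Psi_f(z(b),u)$ for a query $(b,u)$.

A *piece* is an affine function $\ell$ restricted to an interval. Each $z_i$ consists of at most three pieces. A *layer* is an interval $J\subseteq[0,1]$ with a collection of pieces whose values lie in $J$ and which have a common weight $w$. For $u\in J$, a query asks for
$$w\sum_\ell\bigl(f(u)-f(\ell(b))\bigr)_+,$$
summed over the pieces defined at $b$. We use two operations on a layer with $m$ pieces.

*Splitting by $p$* divides $J$ into $p$ equal intervals and clips every piece to each of them. For a query in one of these intervals, the parts of pieces above it contribute nothing. The parts below it contribute $f(u)$ times a step function of $b$, minus a piecewise quadratic function of $b$. Both functions have $O(m)$ breakpoints, and we store them exactly. The rest of the query passes to the new layer. Splitting takes time $\widetilde O(pm)$.

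*Thinning by $p$*, for $p$ a power of two, first distributes the pieces over a segment tree. This yields $\widetilde O(m)$ pieces in groups with a common domain, and each $b$ lies in $O(\log n)$ of the domains. Within a group, represent a piece by its two end values, a point of $J^2$. (On an unbounded domain every piece is constant.)

These points can be matched, leaving at most one over, so that the squared distances sum to $O(|J|^2\log n)$. Indeed, start with a dyadic grid that has at least as many squares as points. Match points within squares, and repeat on successively coarser grids. On the grid with $4^k$ squares, at most $4^{k+1}$ points remain, and each new pair has squared distance at most $2|J|^24^{-k}$.

Discard the unmatched piece, keep a random member of each pair, and double the weight. The discarded piece contributed at most $3w|J|$. The contributions of two matched pieces differ by at most $3w$ times their distance. By Hoeffding's inequality, the answer to a fixed query changes by $\widetilde O(w|J|)$ with high probability. A union bound over a polynomially fine grid, together with Lipschitz continuity, extends this to all queries.

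Repeat the halving $\log_2p$ times. In time $\widetilde O(m)$, this leaves $\widetilde O(m/p)$ pieces of weight $pw$ and introduces error $\widetilde O(pw|J|)$. The total weight present at any $b$ does not increase.

Now start from the layer $[0,1]$ with weight 1. Split it by $1/\xi$ if $\xi\le1$, and thin it by $\xi$ otherwise. There are then $\widetilde O(N)$ pieces in all, and $w|J|=\xi$ in every layer. Next, for $L$ rounds, split every layer by $r$ and thin each new layer by $r$. A round preserves both properties, takes time $\widetilde O(rN)$, and adds error $\widetilde O(\xi)$ to a query. At the end $|J|\le1/N$, so the last layer contributes at most $3\xi$ and can be ignored. A query makes one binary search per round, which proves (iii). □

The estimates in (iii) also give sums over windows, because
$$\sum_{i\le k}f(z_{(i)})=\max_{f(0)\le v\le f(1)}\Bigl(kv-\sum_i\bigl(v-f(z_i)\bigr)_+\Bigr).$$
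The function being maximized is concave and $n$-Lipschitz. Estimate it at the two trisection points of the current interval, and discard the outer third next to the smaller estimate. By concavity, this lowers the maximum by at most twice the estimation error. After $O(\log n)$ rounds we know the maximum within $\widetilde O(\xi)$.

Hence, for any cell of the tree, we can estimate $\Pi(j)$, $G_j(z^-)$ and $H_j(z^-)$ within $\widetilde O(\xi)$ in time $\widetilde O(1)$.

### 2.3 The Search

*Proof of Lemma 1* Let $b^*$ be the slope of $\beta^*$, and let $s=r_{[h]}(\beta^*)$. The inlier residuals of $\beta^*$ are those of a least squares fit to integer data. By Cramer's rule, $s$ is either zero or between $n^{-O(1)}$ and $n^{O(1)}$. Suppose first that $s>0$.

By trying $O(\log n)$ powers of two and $O(\log n)$ random points, we may assume that we know a number $t\in[s,2s]$ and a point $q$ with $|r_q(\beta^*)|\le s$. We will return the best hyperplane found in any trial. Put
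$$e_i(b)=\frac12+\frac{y_i-y_q-b\cdot(x_i-x_q)}{8t},\qquad z^*=z(b^*).$$
The $h$ points closest to $\beta^*$ form a window $j^*$ of $z^*$, and
$$H_{j^*}(z^*)=0,\qquad 64t^2G_{j^*}(z^*)\le\Delta_{\beta^*}(h).$$

Build the tree of Lemma 3 for a value $\xi$ to be chosen below. Let $\zeta=\widetilde O(\xi)$, with $\zeta\ge\xi$, bound all estimation errors. Each cell receives a list of windows from its parent, and the root receives all windows. The cell groups its windows into buckets by the integer part of the estimate of $\Pi(j)/\zeta$. There are $O(1+V(\sigma)/\zeta)$ buckets.

Lemma 2 gives a constant $C$ with the following property. Suppose that $b^*$ lies in the closure of the cell and that $j,j'$ share a bucket. Then the estimated value of $(F_j-F_{j'})(z^-)$ is within $C\zeta$ of $(F_j-F_{j'})(z^*)$, for $F\in\{G,H\}$.

Let $a_0=0$ and $a_{l+1}=2a_l+2C$. At depth $l$, call a window *eligible* if its estimate of $H$ exceeds the least such estimate in its bucket by at most $(a_l+C)\zeta$. From each bucket, keep only the eligible window with the least estimate of $G$.

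Follow a path of cells whose closures contain $b^*$. We claim that the list received at depth $l$ contains a window $j$ with
$$G_j(z^*)\le G_{j^*}(z^*)+a_l\zeta,\qquad H_j(z^*)\le a_l\zeta.\tag{2}$$
At the root, take $j=j^*$. If $j$ satisfies (2), then it is eligible, because $H$ is nonnegative for every window. The window $j'$ kept from its bucket therefore satisfies
$$G_{j'}(z^*)\le G_j(z^*)+C\zeta,\qquad H_{j'}(z^*)\le H_j(z^*)+(a_l+2C)\zeta.$$
This is (2) with $a_{l+1}$ in place of $a_l$, and the claim follows. Since the depth is constant, all the $a_l$ are bounded.

In a leaf, Lemma 2 shows that the estimates of $G_j$ and $H_j$ are valid within $O(\zeta)$ throughout the closure of the cell. Among all windows kept at leaves whose estimate of $H$ is at most a sufficiently large multiple of $\zeta$, choose the one with the least estimate of $G$. Call it $j$, and let $b$ be any slope in its leaf. For a suitable $\xi=\eta/\log^{O(1)}n$, we obtain
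$$G_j(z(b))\le G_{j^*}(z^*)+\eta/256,\qquad H_j(z(b))\le\eta/4.$$

An entry equal to 0 or 1 contributes $1/4$ to $H_j$, so the window has at most $\lfloor\eta\rfloor$ such entries. Its other entries equal $e_i(b)$. The least squares fit to the corresponding points has cost at most
$$64t^2G_j(z(b))\le\Delta_{\beta^*}(h)+\eta s^2,$$
as required. A nonroot cell receives $O(1+V(\operatorname{parent}(\sigma))/\xi)$ windows, so Lemma 3(ii) bounds the running time.

To cover $s=0$, also try $t=n^{-c}$ for a large constant $c$. The same argument gives a least squares cost of at most $\eta t^2$. Positive least squares costs on our data are at least $n^{-O(1)}$, so this cost is zero. □

### 2.4 Hybrid and Residual Approximation

*Proof of Theorem 1* Let $g=\lfloor\varepsilon_mn/2\rfloor$, so that $1\le g\le\varepsilon_rh/2$ and $h^-\le h-g$. Let $\beta^*$ be optimal for $h$. Apply Lemma 1 with trimming parameter $h'=h-\lceil g/2\rceil$ and $\eta=g/2$. We obtain
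$$\Delta_\beta(h-g)\le\Delta_{\beta^*}(h')+\tfrac g2\,r_{[h']}^2(\beta^*)\le\Delta(h).$$
It follows that
$$\frac{\Delta_\beta(h^-)}{h^-}\le\frac{\Delta_\beta(h-g)}{h-g}\le(1+\varepsilon_r)\frac{\Delta(h)}h.\qquad\square$$

The next lemma handles planar inputs with large $\kappa$.

**Lemma 4** *Let $d=2$, and let $m\ge1$ be given. If an optimal line $\beta^*$ satisfies $\Delta(h)<m\,r_{[h]}^2(\beta^*)$, then an optimal line can be found in time $\widetilde O(nm)$.*

*Proof* Let $s=r_{[h]}(\beta^*)$ and $k=\lceil64m\rceil$. Fewer than $k$ inliers have absolute residual above $s/8$. If $h<2k$, use the $O(n^2\log n)$ sweep [8]. Otherwise, with $\widetilde O(1)$ trials, we may assume that we know a point $q$ with $|r_q(\beta^*)|\le s/8$ and a number $t\in[s/4,s/2]$.

Consider the lines $e_i(b)=y_i-y_q-b(x_i-x_q)$ at the optimal slope. A line in the band $[-t,t]$ has absolute residual at most $5s/8$, so it is an inlier. A line outside the band has absolute residual above $s/8$. The inliers thus consist of the lines in the band, the $j$ lowest lines above it, and the $j'$ highest lines below it, where $j+j'<k$.

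Sweep $b$ from left to right, breaking ties by a symbolic vertical perturbation. On each side of the band, keep the $k$ nearest lines in sorted order and the others in a kinetic tournament [2]. Lower envelopes of segments have near-linear complexity [12]. By the Clarkson–Shor bound [4], the first $k$ levels on each side therefore have $\widetilde O(nk)$ vertices. Each stay of a line in a tournament is a segment, and tournament events are breakpoints of envelopes of these segments. Hence the sweep takes time $\widetilde O(nk)$.

Maintain the first and second moments of the $O(k)$ candidate sets of size $h$. A change in a sorted list caused by two lines crossing affects $O(1)$ candidates. At each of the at most $2n$ crossings of the band's boundary, recompute all candidates in $O(k)$ time. Return the best least squares fit encountered. □

*Proof of Theorem 2* For (i), apply Lemma 1 with $\eta=\min(1/2,\varepsilon h/\bar\kappa)$. No point is discarded, and the error is at most $\varepsilon\Delta(h)$.

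For (ii), apply Lemma 1 with $\eta=\sqrt\varepsilon/2$ and Lemma 4 with $m=1/\sqrt\varepsilon$, and return the better line. The first succeeds if $r_{[h]}^2(\beta^*)\le\sqrt\varepsilon\,\Delta(h)$, and the second succeeds otherwise. □

## 3 Hardness Results

We use the randomized form of the following hypothesis [9].

**Hypothesis (SETH)** *For every $\gamma>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $\nu$ variables cannot be decided with bounded error in time $O(2^{(1-\gamma)\nu})$.*

**Theorem 3** *Assume SETH. Fix $d\ge2$, $\delta>0$, and rationals $\varphi\in(0,1)$ and $a\in(\frac1{d-1},2]$. Let $\varepsilon=n^{-a}$ and*
$$T=\min\bigl(\varepsilon^{-(d-1)},\ n^{d-2}/\varepsilon\bigr).$$
*No randomized algorithm computes a hybrid approximation with $\varepsilon_r=\varepsilon_q=\varepsilon$ and $h=\varphi n$ in time $O(T^{1-\delta})$, even on inputs with $\kappa\le32$. The same holds for $\varepsilon$-residual approximation.*

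For $a<1$, this matches Theorem 1. For $d=2$, it matches Theorem 2(i). Taking $a=2$ rules out a residual algorithm with running time $O(n^{d-1+\delta}\varepsilon^{-1/2+\delta})$, for every $\delta>0$. In particular, the exponent $1/2$ in Theorem 2(ii) cannot be lowered while the dependence on $n$ stays near-linear.

In the construction for $a\ge1$, each of the $d-1$ slope coordinates chooses among about $n$ values. The intercept chooses among about $s$ values, where $s$ is also the size of the largest inlier residual. A wrong choice raises a cost of order $ns^2$ by about $s$. Accuracy $\varepsilon$ therefore permits $s\approx1/(\varepsilon n)$, which gives about $n^{d-2}/\varepsilon$ choices in all.

### 3.1 Combs

Fix a positive integer $s$, and let $\psi(r)=(s^2-r^2)_+$. A *comb* is an infinite periodic multiset of points on a vertical line. Its *reward* at height $z$ is the sum of $\psi(y-z)$ over the heights $y$ of its points.

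A *uniform comb of weight $W$* has $W$ points at each height in $\mathbb Z+\frac12$. At an integer height, exactly $2sW$ of its points are within distance $s$. Summing over these points shows that its reward at any real height $z$ is
$$\text{const}-2sW\operatorname{dist}(z,\mathbb Z)^2.\tag{3}$$
The next lemma provides combs whose rewards test an arbitrary set of residues.

**Lemma 5** *Let $p$ be odd, let $A\subseteq\mathbb Z/p\mathbb Z$, and put $\omega=8p^2$. There is a comb of period $p$, supported on the integers, with the following properties.*

(i) *Any $m$ consecutive integers carry between $(m-\frac12)\omega$ and $(m+\frac12)\omega$ points.*

(ii) *For some constant $K$, the reward at an integer $z$ is within $2p^3$ of $K$ if $z\bmod p\in A$, and within $2p^3$ of $K-(4s-2)p$ otherwise.*

(iii) *The reward is $4\omega s$-Lipschitz on $\mathbb R$.*

*Proof* Let $\chi(z)=p-|A|$ if $z\bmod p\in A$, and $\chi(z)=-|A|$ otherwise. Define
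$$\tau(y)=\sum_{k=0}^{p-1}(-1)^k\chi\bigl(y+(2k+1)s\bigr).$$
Both functions have period $p$ and mean zero, and $|\tau|\le p^2$. Since $p$ is odd, telescoping gives
$$\tau(z-s)+\tau(z+s)=\chi(z)+\chi(z+2ps)=2\chi(z).$$
At each integer height $y$, place
$$\omega+\tau(y-1)-2\tau(y)+\tau(y+1)$$
points. A sum of consecutive second differences of $\tau$ has absolute value at most $4p^2=\omega/2$. This proves (i) and shows that the multiplicities are positive.

At an integer $r$, the second difference of $\psi$ is $-2$ if $|r|<s$, is $2s-1$ if $|r|=s$, and is zero otherwise. By summation by parts, the reward at an integer $z$ is
$$\omega\sum_{r\in\mathbb Z}\psi(r)+(4s-2)\chi(z)-2\sum_{|r|<s}\tau(z+r).$$
Full periods cancel in the last sum, so the last term has absolute value at most $2p^3$. This proves (ii).

Let $m(I)$ count the points with heights in $I$. Where it exists, the derivative of the reward is
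$$2\int_0^s\Bigl(m\bigl((z+t,z+s)\bigr)-m\bigl((z-s,z-t)\bigr)\Bigr)\,dt.$$
The two open intervals have equal length, so their numbers of integers differ by at most one. By (i), the integrand is at most $2\omega$ in absolute value. This proves (iii). □

### 3.2 Encoding a Formula

Fix $k$ and a rational $\theta\in[0,1]$. Consider a $k$-CNF formula with $\nu$ variables and no repeated clauses, where $\nu$ is large. Let $\nu_1=\lceil\nu/(d-1+\theta)\rceil$ and $X=2^{\nu_1}$. After adding $O(1)$ dummy variables, divide the variables into group 0, of size $\lceil\theta\nu_1\rceil$, and groups $1,\dots,d-1$, each of size $\nu_1$.

Cut each group into blocks of $\lambda=\lceil2\log_2\nu\rceil$ variables, allowing one shorter block. Give each block its own prime between $2^\lambda$ and $2^{\lambda+1}$. There are enough such primes by the prime number theorem. Let $R_i$ be the product of the primes of group $i$, and let $R=\max_iR_i$. Then
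$$R_0=X^{\theta+o(1)},\qquad R=X^{1+o(1)}.$$

Describe a hyperplane by the vector $z=(z_0,\dots,z_{d-1})$ of its heights above the origin and the $d-1$ unit vectors. An integer vector $z$ *encodes* a truth assignment: the block of group $i$ with prime $\pi$ takes the low-order bits of $z_i\bmod\pi$. By the Chinese remainder theorem, every assignment is encoded by some vector in the box
$$B=\{z\in\mathbb Z^d:0\le z_i<R_i\text{ for all }i\}.$$

For a clause $C$, let $p_C$ be the product of the primes of the blocks that it involves. Choose $x^C\in\{0,\dots,p_C-1\}^{d-1}$ so that $x_i^C$ is 1 modulo each of these primes that belongs to group $i$, and 0 modulo the others. The height of the hyperplane above $x^C$ is
$$\ell_C(z)=z_0+\sum_{i=1}^{d-1}x_i^C(z_i-z_0).$$
For integer $z$ and a prime $\pi\mid p_C$ of any group $i\ge0$, we have $\ell_C(z)\equiv z_i\pmod\pi$. Thus the encoded assignment satisfies $C$ exactly when $\ell_C(z)\bmod p_C$ lies in a certain set $A_C$.

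Choose an integer $\Lambda=\nu^{O(1)}$ that is at least the number of clauses, is at least $8dp_C^3$ for every $C$, and is divisible by the numerator of $\varphi$. Set
$$s=4\Lambda^2R_0,\qquad W=8\Lambda^6,\qquad W_0=\Lambda^7\lceil R/R_0\rceil\ge W.$$
Let $Q$ be the multiset union of the following combs:

- a uniform comb of weight $W_0$ above the origin;
- a uniform comb of weight $W$ above each unit vector;
- for each clause $C$, the comb of Lemma 5 for $p_C$ and $A_C$, placed above $x^C$.

Let $\Phi(z)$ be the sum of their rewards at the hyperplane $z$.

**Lemma 6** *Let $z\in\mathbb R^d$, and let $\hat z$ be obtained by rounding each coordinate to a nearest integer.*

(i) $\Phi(z)\le\Phi(\hat z)+s/4$.

(ii) *If the integer vector $z^\circ$ encodes a satisfying assignment and $\hat z$ does not, then $\Phi(z)\le\Phi(z^\circ)-s$.*

*Proof* Let $\rho=\|z-\hat z\|_\infty$. In passing from $\hat z$ to $z$, the uniform combs lose at least $2sW\rho^2$, by (3). Each height $\ell_C$ moves by at most $\Lambda\rho$. By Lemma 5(iii), the clause combs together gain at most $4s\Lambda^3\rho$. Hence
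$$\Phi(z)-\Phi(\hat z)\le s(4\Lambda^3\rho-2W\rho^2)\le2s\Lambda^6/W=s/4.$$

By Lemma 5(ii), at integer vectors $\Phi$ is within $\Lambda^2\le s/4$ of a fixed constant minus the sum of $(4s-2)p_C$ over the violated clauses. So $\Phi(\hat z)\le\Phi(z^\circ)-2s+s/2$, and (ii) follows from (i). □

We now pass to a finite instance. With $\omega_C=8p_C^2$, put
$$h_0=2s\Bigl(W_0+(d-1)W+\sum_C\omega_C\Bigr).$$
For an integer vector $z$, Lemma 5(i) shows that at most $h_0$ points of $Q$ have absolute residual below $s$. It also shows that at least $h_0$ have absolute residual at most $s$.

Take all points of $Q$ within vertical distance $s$ of some hyperplane in $B$. The uniform combs supply at most $h_0+W_0R_0+(d-1)WR$ of them, and the clause combs supply $O(\Lambda^4R)$. The total is $h_0+O(\Lambda^7R)$. Since $h_0\ge8\Lambda^9R$, this is $(1+o(1))h_0$. Extend the comb above the origin by further points of $Q$ until there are exactly $h_0/\varphi$ points, and call the result $P_0$. We have
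$$h_0=X^{1+o(1)},\qquad s=X^{\theta+o(1)}.$$

**Lemma 7** *On $P_0$, every hyperplane $z$ and every trimming parameter $h'$ satisfy*
$$\Delta_z(h')\ge h's^2-\Phi(z)+\bigl(r_{[h']}^2(z)-s^2\bigr)_+.\tag{4}$$
*For $z\in B$ we have $\Delta_z(h_0)=h_0s^2-\Phi(z)$. Moreover, $\kappa\le32$ for the trimming parameter $h_0$.*

*Proof* Sum the identity $r^2=s^2-\psi(r)+(r^2-s^2)_+$ over the $h'$ closest points. Their rewards total at most $\Phi(z)$, which gives (4). For $z\in B$, the $h_0$ closest points include every point of $Q$ with positive reward and none with absolute residual above $s$. This gives the equality.

Let $z$ be optimal. On integer vectors, $\Phi$ has period $R_i$ in coordinate $i$, so some $z'\in B$ has $\Phi(z')=\Phi(\hat z)$. Comparing (4) with the cost of $z'$ and applying Lemma 6(i), we find
$$r_{[h_0]}^2(z)\le s^2+s/4\le2s^2.$$
At most $(s+2)h_0/(2s)\le3h_0/4$ points lie within distance $s/2$ of any hyperplane. Thus $\Delta(h_0)\ge h_0s^2/16$, and $\kappa\le32$. □

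### 3.3 Hardness of Residual and Hybrid Approximation

*Proof of Theorem 3* Let $\theta=(a-1)_+$, and let $\gamma>0$ be a small constant. Construct $P_0$ and repeat every point $w$ times, choosing $w$ so that the number of points is
$$n=wh_0/\varphi=X^{(1+\gamma)(1+\theta)/a+o(1)}.$$
This is possible because $1+\theta\ge a$. Let $h=wh_0=\varphi n$. Repetition leaves $\kappa$ unchanged, and the cost formulas of Lemma 7 hold with $h$ and $w\Phi$ in place of $h_0$ and $\Phi$. Doubling the heights makes all coordinates $O(\log n)$-bit integers; we keep the original scale in the calculation. Our choices give
$$\varepsilon h_0s=X^{-\gamma(1+\theta)+o(1)}=o(1),\qquad T=X^{(1+\gamma)(d-1+\theta)+o(1)}=2^{(1+\gamma+o(1))\nu}.$$

Suppose that the formula is satisfiable, and let $z^\circ\in B$ encode a satisfying assignment. Then $\Delta(h)\le hs^2-w\Phi(z^\circ)\le hs^2$. Any hybrid approximation $z$ satisfies
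$$(h-\varepsilon n)s^2-w\Phi(z)\le\Delta_z(h^-)\le(1+\varepsilon)\Delta(h)\le hs^2-w\Phi(z^\circ)+\varepsilon hs^2.$$
Therefore
$$\Phi(z)\ge\Phi(z^\circ)-2\varepsilon h_0s^2/\varphi=\Phi(z^\circ)-o(s).$$
By Lemma 6(ii), the rounded vector $\hat z$ encodes a satisfying assignment.

We can thus decide satisfiability by running the approximation algorithm, rounding its output, and testing the encoded assignment. The instance is built in time $n^{1+o(1)}$. Since $a>1/(d-1)$, we have $n\le T^{1-c}$ for a constant $c>0$ that depends only on $a$ and $d$. An $O(T^{1-\delta})$-time algorithm would then solve $k$-SAT in time
$$2^{((1+\gamma)(1-\min(c,\delta))+o(1))\nu}.$$
For sufficiently small $\gamma$, the constant in this exponent is less than 1 and does not depend on $k$. This contradicts SETH. The residual case follows because every residual approximation is a hybrid approximation. □

## 4 Conclusions

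For a constant fraction of inliers and polynomially bounded integer coordinates, we have determined two exponents under SETH. The power of $1/\varepsilon$ in hybrid approximation is $d-1$, in the range where points may be discarded and this term dominates $n$. The power of $1/\varepsilon$ in planar residual approximation with near-linear dependence on $n$ is $1/2$. For planar inputs with bounded $\kappa$, the bounds also determine the full tradeoff: together with the exact quadratic algorithm, it is $\min(n+1/\varepsilon,\,n^2)$, up to arbitrarily small constants in the exponent.

Two gaps remain for residual approximation. For $d\ge3$ and $\varepsilon$ polynomially smaller than $1/n$, our upper bound does not match $n^{d-2}/\varepsilon$. For planar inputs with unbounded $\kappa$, the bounds $n+1/\varepsilon$ and $n/\sqrt\varepsilon$ differ between their common endpoints. It would also be interesting to prove the lower bounds for points in general position, since the construction places many points on each vertical line.
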